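# Distributed Resource Allocation over Stochastic Networks using Network-independent Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether random link failures can destabilize the deviation-tracking algorithm of Ding, Zhu, Chen and Guan, whose known stepsize range shrinks with the square of the spectral gap. We prove that they cannot, if they are i.i.d. in time. One fixed stepsize range gives linear convergence in mean square for every graph, every failure law that is connected in mean, and all strongly convex costs with a given smoothness constant. The rate is sharp up to a constant on every such network. Tuning within the new range lowers the time constant from $\kappa/\lambda^2$ to $\kappa/\lambda$, where $\kappa$ is the condition number and $\lambda$ the mean spectral gap. On general i.i.d. networks, our stepsize bound depends on a resistance-type index in place of the gap, and gossip on a star shows that this dependence has the right order. Periodic failures, in contrast, can cause divergence for every pair of stepsizes. The proof uses a Lyapunov function that averages Moreau envelopes over all scales.

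## I. Introduction

In distributed resource allocation, agents divide a resource at minimum total cost by communicating with their neighbors. Their links may fail, and they rarely know the topology or the failure probabilities. It is therefore important to know which stepsizes are safe without this information.

The weighted gradient method [2] has been extended to time-varying and lossy networks [3], [4]. However, it conserves the total allocation, so it cannot remove an infeasibility. Stochastic approximation [5] handles random networks, but uses decaying stepsizes. Feedback of a tracked supply–demand mismatch is studied in continuous time in [6]. Ding, Zhu, Chen and Guan [1] propose a discrete-time deviation-tracking algorithm (DTA) with constant stepsizes for i.i.d. networks. For weights of order one, their conditions force the tracking stepsize to be $O(\lambda^2/\kappa)$.

Similar restrictions appear for gradient tracking. The stepsize bounds for random networks in [7] and for time-varying networks in [8] are quadratic in the gap. The improvement in [9] and the network-independent stepsizes of [10] concern fixed networks. Relaxed ADMM tolerates packet loss without retuning [11], but needs local minimizations and a variable for every link. We know of no earlier network-independent stepsize range for a tracking method with general strongly convex costs and random links.

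In the experiments of [1], lowering the link probability slows DTA down, but nonconvergence is reported only at probability zero. This suggests a question: *can failures destabilize DTA at all?* The difficulty is that the same random Laplacian mixes both the gradients and the trackers. Lasting progress takes two communications, so it is quadratic in the link probabilities, while the variance of one communication is linear in them.

Our contributions are the following.

1. We give a stepsize range that depends on neither the graph, the failure law nor the condition number. For example, if all nominal self-weights are at least $3/4$ and the gradients are $\varphi$-Lipschitz, then any $\alpha\le1/2$ and $\beta\le1/(45\varphi)$ work. Failures of different links may be arbitrarily correlated. The analysis also covers disturbances and uncoordinated tracking stepsizes.
2. For common stepsizes in this range, we determine the worst-case rate on every network up to a constant factor.
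3. We show that three features of the theorem cannot be dropped: the resistance-type index for general i.i.d. weights, the i.i.d. assumption, and a common gradient stepsize.

*Notation:* States lie in $\mathbb R^{n\times u}$ with the Frobenius inner product and norm. For $n\times n$ matrices, $\|\cdot\|$ is the spectral norm and $\dagger$ the pseudoinverse. We write $\|v\|_B^2=\langle v,Bv\rangle$, $\|v\|_E^2=\mathbb E\|v\|^2$ and $\bar v=\frac1n\mathbf 1\mathbf 1^Tv$. The $i$-th coordinate vector is $\mathbf 1_i$.

## II. Problem Formulation

The agents solve
$$\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i.\tag{1}$$

**Assumption 1.** Each $f_i:\mathbb R^u\to\mathbb R$ is $\eta$-strongly convex with $\varphi$-Lipschitz gradient. Put $\kappa=\varphi/\eta$.

**Assumption 2.** The matrices $W(k)=[w_{ij}(k)]$ are i.i.d., symmetric and doubly stochastic. With $L(k)=I-W(k)$, the kernel of $M=\mathbb EL(k)$ is spanned by $\mathbf 1$.

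Let $\lambda$ be the smallest positive eigenvalue of $M$, and let $x^*$ solve (1). The rows of $\nabla f(x^*)$ are equal. DTA [1] starts from any $x(0)$ and $y(0)=x(0)-d$, and iterates
$$\begin{aligned}x(k+1)&=x(k)-Ay(k)-\beta L(k)\nabla f(x(k)),\\ y(k+1)&=W(k)y(k)+x(k+1)-x(k).\end{aligned}\tag{2}$$
Here $\beta>0$ and $A=\operatorname{diag}(\alpha_i)$ with $\alpha_i\in(0,1]$. We put $\alpha=\max_i\alpha_i$, $\underline\alpha=\min_i\alpha_i$ and $\varrho=\alpha/\underline\alpha$.

A *link-failure network* is one for which $w_{ij}(k)\le w^0_{ij}$ for all $i\ne j$, where $W^0$ is a fixed symmetric doubly stochastic matrix. This includes the weight rule of [1] with time-invariant proposed weights.

For any network satisfying Assumption 2, let $N(k)=L(k)-M$ and define
$$\chi=\big\|\mathbb E\{N(k)M^\dagger N(k)\}\big\|.\tag{3}$$

**Proposition 1.**

(i) We have $\chi\le1/\lambda$ and $\chi\le2\max_i\sum_{j\neq i}\operatorname{Var}(w_{ij})/\mathbb Ew_{ij}$, with $0/0=0$.

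(ii) On a link-failure network, $\chi\le\|I-W^0\|\le2$.

(iii) Suppose that at most one link is active at a time, with weight $w$. Then $\chi\le2w\max_i\mathbb E\deg_T(i)$, where $T$ is the random spanning tree with conductances $\mathbb Ew_{ij}$.

*Proof.* Write $L=\sum_\ell w_\ell c_\ell c_\ell^T$, where $c_\ell=\mathbf 1_i-\mathbf 1_j$ for the link $\ell=\{i,j\}$. As in Thomson's principle [12], maximizing link by link gives
$$\|Nv\|_{M^\dagger}^2=\max_z\{2\langle z,Nv\rangle-\|z\|_M^2\}\le\sum_\ell\frac{(w_\ell-\mathbb Ew_\ell)^2}{\mathbb Ew_\ell}\|c_\ell^Tv\|^2.$$
Thus $\mathbb E\{NM^\dagger N\}$ is dominated by the Laplacian with weights $\operatorname{Var}(w_\ell)/\mathbb Ew_\ell$. A Laplacian has norm at most twice its largest weighted degree, which gives the second bound in (i). The first follows from $\mathbb EN^2\preceq2M-M^2\preceq I$. For (ii), use $\operatorname{Var}(w_\ell)\le w_\ell^0\,\mathbb Ew_\ell$.

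For (iii), Kirchhoff's formula [12] states that $\mathbb P\{\ell\in T\}=(\mathbb Ew_\ell)\,c_\ell^TM^\dagger c_\ell$. Hence
$$\mathbb E\{NM^\dagger N\}\preceq\mathbb E\{LM^\dagger L\}=w\sum_\ell\mathbb P\{\ell\in T\}c_\ell c_\ell^T.\qquad\blacksquare$$

## III. Lyapunov Function Development

### A. Slow and fast variables

Put $b=\beta\varphi$, $m=\beta\eta$, $e=x-x^*$ and
$$F(e)=\beta\big[f(x^*+e)-f(x^*)-\langle\nabla f(x^*),e\rangle\big],\qquad g=\nabla F(e).$$
Then $F$ is $m$-strongly convex, has $b$-Lipschitz gradient, and has minimum $F(0)=0$. Dropping the time index, the increments in (2) are
$$\Delta e=-Ay-Lg,\qquad\Delta y=-Ay-L(y+g).\tag{4}$$
The state stays in the subspace $\mathcal X=\{(e,y):\bar e=\bar y\}$. Define
$$R=A(A+M)^{-1},\quad S=I-R=M(A+M)^{-1},\quad P=SM,$$
and split $e=p+q$ with $q=Ry$. Since $\mathbf 1^TS=0$, we have $\bar p=0$ on $\mathcal X$. From $R(A+M)=A$ and (4),
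$$\Delta p=RNy-SLg,\qquad\Delta q=-Ay-RNy-RLg.\tag{5}$$

**Lemma 1.** The matrix $P$ is symmetric, $P\mathbf 1=0$, and $P\succeq M^2(\alpha I+M)^{-1}$. In particular, its eigenvalues on $\mathbf 1^\perp$ are at least $\mu=\lambda^2/(\alpha+\lambda)$. For all $v$,
$$\|Rv\|^2\le\varrho\|v\|^2,\quad\|Sv\|^2\le\varrho\|v\|^2,\quad\alpha\|Sv\|_{M^\dagger}^2\le\tfrac\varrho4\|v\|^2.\tag{6}$$
If $\bar v=0$, then
$$\|Rv\|^2\le\tfrac\alpha4\|v\|_{M^\dagger}^2,\qquad\|Rv\|_{M^\dagger}\le\|v\|_{M^\dagger}.\tag{7}$$

### B. Averaged Moreau envelopes

By (5), the mean increment of $p$ is the preconditioned gradient step $-Pg$. The usual Lyapunov functions for such a step are $F(p)$ and $\|p\|_{P^\dagger}^2$. Their curvatures behave like $I$ and $(M^\dagger)^2$. Proposition 1 controls the noise in the intermediate metric $M^\dagger$, so we construct a function with that curvature.

Moreau envelopes serve as stochastic Lyapunov functions in [13]. Integrating them over scales follows the idea of nonlinear interpolation [14], and is related to geometric means of convex functions [15]. We integrate against the Marchenko–Pastur probability measure
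$$\nu(ds)=\frac1{2\pi}\sqrt{\frac{4-s}{s}}\,ds,\qquad0<s<4.$$

**Lemma 2.** If $\bar v=0$, then $\int\langle v,(\alpha sI+P)^{-1}v\rangle\,\nu(ds)\le\|v\|_{M^\dagger}^2$. Moreover,
$$P+\int\alpha P(\alpha sI+P)^{-1}\nu(ds)\succeq M.\tag{8}$$

Let $F^*$ be the convex conjugate of $F$. For $t>0$, define the envelope
$$F_t(v)=\max_a\Big\{\langle a,v\rangle-F^*(a)-\tfrac t2\|a\|_P^2\Big\}.$$

**Lemma 3.** The function $F_t$ is convex and differentiable, with minimum $F_t(0)=0$. For any $e,v$, put
$$g=\nabla F(e),\quad a=\nabla F_t(v),\quad J=\langle a,Pg\rangle+t^{-1}\langle g-a,e-v\rangle.$$
Then, for all $h$,
$$F_t(v+h)\le F_t(v)+\langle a,h\rangle+\tfrac12\langle h,(b^{-1}I+tP)^{-1}h\rangle,\tag{9}$$
$$J\ge\|a\|_P^2+\frac{\|g-a\|^2}{bt}\ge\langle g,P(I+btP)^{-1}g\rangle,\tag{10}$$
$$m\mu\big(F(e)-\tfrac b2\|\bar e\|^2\big)\le\|g\|_P^2,\qquad m\mu\big(F_t(v)-\tfrac b2\|\bar v\|^2\big)\le J+\tfrac mt\|e-v\|^2.\tag{11}$$

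Lemmas 1–3 are proved in Appendices A–C.

With $t(s)=1/(b\alpha s)$, define on $\mathcal X$
$$V(e,y)=F(p+q)+F_{1/\alpha}(p-q)+\int F_{t(s)}(p)\,\frac{\nu(ds)}s+\frac\delta2\|y\|^2,\tag{12}$$
where $\delta\in(0,1]$ is specified in Theorem 1. The second term offsets the first-order effect of $\Delta q$ on the first.

Note that $s^{-1}(b^{-1}I+t(s)P)^{-1}=b\alpha(\alpha sI+P)^{-1}$. So (9) at $v=0$ gives
$$0\le F_{t(s)}(p)/s\le b\alpha\|p\|^2/(2\mu).$$
By convexity, the derivatives of $F_{t(s)}/s$ at $p$ in zero-mean directions are also bounded uniformly in $s$. In addition, $\|\nabla F_{t(s)}(p)\|\le b\|p\|$. Hence all integrals below are finite.

Integrating (9) and using Lemma 2, we obtain for $\xi,h\in\mathcal X$
$$0\le V(\xi+h)\le V(\xi)+V'(\xi)h+\mathcal Q(h),\tag{13}$$
where $V'$ is the termwise derivative and $\mathcal Q$ is the quadratic form
$$\mathcal Q(e,y)=b\|p\|^2+b\|q\|^2+\tfrac{b\alpha}2\|p\|_{M^\dagger}^2+\tfrac\delta2\|y\|^2.$$

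## IV. Convergence Analysis over Stochastic Networks

**Theorem 1.** Suppose Assumptions 1 and 2 hold and, for some $\delta\in(0,1]$,
$$A+L(k)\preceq(2-\delta)I\ \text{ a.s.},\qquad\beta\varphi\le\frac{\delta^2}{30\varrho(\varrho+\chi)}.\tag{14}$$
Let
$$r=\min\Big\{\delta\underline\alpha,\ \frac{\beta\eta\lambda^2}{\alpha+\lambda}\Big\},\qquad C_0^2=\Big(1+\frac\alpha\lambda\Big)\big(\|x(0)-x^*\|^2+\|y(0)\|^2\big).$$
Then the iterates of (2) satisfy
$$\|x(k)-x^*\|_E\le\sqrt{\frac2{\beta\eta}}\;C_0\Big(1-\frac r{20}\Big)^k,\qquad k\ge0.\tag{15}$$

*Proof.* Fix the current state and take expectations over the current $W(k)$. Apply Lemma 3 with $(t,v)=(1/\alpha,p-q)$ and call the resulting quantities $a_0,J_0$. Apply it with $(t,v)=(t(s),p)$ and call them $a_s,J_s$. Put
$$Y=\alpha\|y\|^2,\quad G=\|g\|_M^2,\quad Z=(\varrho+\chi)Y+\varrho G,\quad\Gamma=\|g\|_P^2+\int J_s\frac{\nu(ds)}s.$$
By (10) and (8),
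$$\Gamma\ge G,\qquad\Gamma\ge\alpha\int\|g-a_s\|^2\nu(ds),\qquad bJ_0\ge\alpha\|g-a_0\|^2.\tag{16}$$

First, we bound the linear part $T_1$ of the expected change in the first three terms of (12). By (5), $\mathbb E\Delta p=-Pg$ and $h:=\mathbb E\Delta q=-Ay-RMg$. The definitions of $J_0$ and $J_s$ give
$$\begin{aligned}T_1&=\langle g,h-Pg\rangle-\langle a_0,h+Pg\rangle-\int\langle a_s,Pg\rangle\frac{\nu(ds)}s\\&=-\Gamma-J_0+\langle g-a_0,h+2\alpha q\rangle+b\alpha\int\langle g-a_s,q\rangle\,\nu(ds).\end{aligned}$$
By (6) and (7), $\alpha\|q\|^2\le\varrho Y\le Z$ and
$$\|h+2\alpha q\|^2\le\alpha\big(3\sqrt{\varrho Y}+\tfrac12\sqrt G\big)^2\le\tfrac{37}4\alpha Z.$$
Young's inequality and (16) now yield
$$T_1\le-\Gamma-\tfrac12J_0+\tfrac{37}8bZ+\tfrac b2(\Gamma+Z).\tag{17}$$

Second, we bound the quadratic part $T_2$ for the same three terms. By (3), $\alpha\mathbb E\|Ny\|_{M^\dagger}^2\le\chi Y$. Since $L^2\preceq2L$, we have $\mathbb E\|Lg\|^2\le2G$. Combining (5)–(7) with the Minkowski and Cauchy–Schwarz inequalities gives
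$$\begin{aligned}\mathbb E\|\Delta p\|^2&\le\big(\tfrac12\sqrt{\chi Y}+\sqrt{2\varrho G}\big)^2\le\tfrac94Z,\\ \mathbb E\|\Delta q\|^2&\le\big(\sqrt Y+\tfrac12\sqrt{\chi Y}+\sqrt{2\varrho G}\big)^2\le\tfrac{13}4Z,\\ \alpha\mathbb E\|\Delta p\|_{M^\dagger}^2&\le\big(\sqrt{\chi Y}+\sqrt{\varrho G/2}\big)^2\le\tfrac32Z.\end{aligned}$$
Therefore
$$T_2:=b\,\mathbb E\big\{\|\Delta p\|^2+\|\Delta q\|^2+\tfrac\alpha2\|\Delta p\|_{M^\dagger}^2\big\}\le\tfrac{25}4bZ.\tag{18}$$

Third, we treat the last term of (12). The block matrix $[A^{1/2}\ \ L^{1/2}]$ has squared norm $\|A+L\|\le2-\delta$. So (4) gives $\|\Delta y\|^2\le(2-\delta)(\|y\|_A^2+\|y+g\|_L^2)$, and
$$\begin{aligned}\|y+\Delta y\|^2-\|y\|^2&\le-\delta\|y\|_A^2+2\langle g,L(y+g)\rangle-\delta\|y+g\|_L^2\\&\le-\delta\|y\|_A^2+\delta^{-1}\|g\|_L^2.\end{aligned}$$
With $Y'=\delta^2Y/\varrho$, it follows that
$$\tfrac\delta2\,\mathbb E\{\|y+\Delta y\|^2-\|y\|^2\}\le-\tfrac12Y'+\tfrac12\Gamma.\tag{19}$$

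By (14) and (16), $b\le1/30$ and $bZ\le(\Gamma+Y')/30$. The terms containing $b$ in (17) and (18) thus add up to
$$\tfrac{91}8bZ+\tfrac b2\Gamma\le\tfrac25(\Gamma+Y').$$
Let $V^+$ be the next value of $V$. Summing (17)–(19), we obtain
$$\mathbb EV^+\le V-\tfrac1{10}(\Gamma+J_0+Y').\tag{20}$$

Next, we compare this decrease with $V$. Apply (11) to the first three terms of (12), using $\bar p=0$ and $\bar q=\bar y$. Since $m\le b\le\delta^2/(30\varrho^2)$,
$$m\mu\big[V-(b+\tfrac\delta2)\|y\|^2\big]\le\Gamma+J_0+(4+b)m\alpha\|q\|^2\le\Gamma+J_0+\tfrac16Y'.$$
Also, $\delta\underline\alpha(b+\frac\delta2)\|y\|^2\le\frac8{15}Y'$. As $r=\min\{\delta\underline\alpha,m\mu\}$, we get $rV\le\Gamma+J_0+Y'$. Hence
$$\mathbb EV^+\le(1-r/10)V\le(1-r/20)^2V.\tag{21}$$

Finally, $V\ge F(e)\ge\frac m2\|e\|^2$, and $V\le\mathcal Q$ by (13) at $\xi=0$. The bounds $\|q\|^2\le\varrho\|y\|^2$, $\|p\|^2\le2\varrho(\|e\|^2+\|y\|^2)$ and $b\varrho\le1/30$ show that $\mathcal Q(e(0),y(0))\le C_0^2$. Iterating (21) proves (15). ∎

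**Corollary 1.** Suppose Assumptions 1 and 2 hold on a link-failure network, and let $A=\alpha I$. Then (15) holds for every failure law in each of the following cases.

(i) $\delta:=\min\{1,\,1+\lambda_{\min}(W^0)-\alpha\}$ is positive and $\beta\varphi\le\delta^2/90$.

(ii) All $w_{ii}^0\ge3/4$, $\alpha\le1/2$ and $\beta\varphi\le1/45$. Here $\delta=1$.

In case (ii), the choice $\alpha=\lambda$, $\beta=1/(45\varphi)$ gives $r=\lambda/(90\kappa)$.

*Proof.* Use $L(k)\preceq I-W^0$ and Proposition 1(ii). In case (ii), $\lambda\le\|I-W^0\|\le1/2$. ∎

*Remark 1.* Let $\Lambda$ be the essential supremum of $\|L(k)\|$. Theorem 1 of [1] requires $\alpha\beta\varphi\Lambda<(1-s_1)(1-s_2)$, where the constants defined there satisfy $1-s_1\le2\lambda$ and $1-s_2\le2\beta\eta\lambda$. This forces $\alpha<4\lambda^2/(\kappa\Lambda)$, and the rate stated there is no better than $1-\alpha$.

Consider a cycle with weights $1/8$ whose links work with probability $\theta$. Then [1] needs $\alpha=O(\theta^2/(\kappa n^4))$ and gives a time constant of order at least $\kappa n^4/\theta^2$. Corollary 1 achieves that order with $\alpha=1/2$, without knowing $n$ or $\theta$. If $\lambda$ is known up to a constant factor, it gives $O(\kappa n^2/\theta)$.

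## V. Resilience and Convergence Rate

### A. Convergence under disturbances

As in [1], add a disturbance $\zeta(k)$ to the first line of (2). We assume that it is square integrable and that $W(k)$ is independent of $\{W(j),\zeta(j)\}_{j<k}$.

**Theorem 2.** Under the hypotheses of Theorem 1, with $\rho=1-r/20$,
$$\|x(k)-x^*\|_E\le\sqrt{\frac2{\beta\eta}}\Big(C_0\rho^k+\sum_{j<k}\rho^{k-1-j}\|\zeta(j)\|_E\Big).$$
In particular, $x(k)\to x^*$ in mean square whenever $\|\zeta(k)\|_E\to0$.

*Proof.* Applying (13) to all multiples of $h$ gives $|V'(\xi)h|\le2\sqrt{V(\xi)\mathcal Q(h)}$. Hence
$$\sqrt{V(\xi+h)}\le\sqrt{V(\xi)}+\sqrt{\mathcal Q(h)}.$$
The disturbance adds $h=(\zeta,\zeta)\in\mathcal X$ to the state. For this $h$ we have $p=S\zeta$ and $q=R\zeta$, so (6) gives $\mathcal Q(h)\le(\frac{17}8b\varrho+\frac12)\|\zeta\|^2\le\|\zeta\|^2$. By (21) and Minkowski's inequality,
$$\sqrt{\mathbb EV(k+1)}\le\rho\sqrt{\mathbb EV(k)}+\|\zeta(k)\|_E.$$
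Iterating proves the claim. ∎

### B. Sharpness of the rate

In the remaining results, $u=1$, $A=\alpha I$, $\zeta=0$, and each cost is a multiple of $x_i^2$. Every $(e,y)\in\mathcal X$ is then an initial state: take $x(0)=e$ and $d=e-y$, so that $x^*=0$.

**Theorem 3.** Let $f_i(x_i)=\eta x_i^2/2$ and $r_*=\min\{\alpha,\beta\eta\lambda^2/(\alpha+\lambda)\}$. On every network satisfying Assumption 2, there are $d$ and $x(0)\ne x^*$ such that
$$\|x(k)-x^*\|_E\ge(1-r_*)^k\|x(0)-x^*\|,\qquad k\ge0.$$

*Proof.* Along an eigenvector of $M$ with eigenvalue $\lambda$, the pair $(\mathbb Ee,\mathbb Ey)$ evolves by $I-K$, where
$$K=\begin{bmatrix}m\lambda&\alpha\\m\lambda&\alpha+\lambda\end{bmatrix}.$$
The characteristic polynomial $s^2-(\alpha+\lambda+m\lambda)s+m\lambda^2$ is positive at $0$ and negative at $\lambda$ and $\alpha+\lambda$. Its roots therefore satisfy
$$0<\sigma<\lambda,\qquad\sigma'>\alpha+\lambda,\qquad\sigma=\frac{m\lambda^2}{\sigma'}<\frac{m\lambda^2}{\alpha+\lambda}.\tag{22}$$
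If $\sigma\le\alpha$, start from the eigenvector for $\sigma$, whose first entry is nonzero, and use $\|e\|_E\ge\|\mathbb Ee\|$. Otherwise $r_*=\alpha$, and $e(0)=y(0)=\mathbf 1$ gives $e(k)=(1-\alpha)^k\mathbf 1$. ∎

Since $r\ge\delta r_*$, the quantity $r/20$ in (15) is optimal within a factor $20/\delta$ on every network.

## VI. Limits of Network-independent Stepsizes

### A. Gossip on a star

Consider a hub $0$ with $n$ leaves. At each time one uniformly random link is active, with weight $w=1/4$. Proposition 1(i) gives $\chi\le n/2$. For $\alpha\le1/2$, Theorem 1 therefore guarantees convergence when $\beta\varphi\le1/(15(n+2))$. For fixed $\alpha$, this order in $n$ is exact.

**Theorem 4.** On this network, let $f_i(x_i)=\varphi x_i^2/2$, $d=0$ and
$$\frac{256}{\alpha^3n}\le\beta\varphi\le1.$$
If the initial leaf states are not all equal, then $\|x(k)\|_E$ is unbounded.

*Proof.* Let $\Pi v$ be the vector of leaf entries of $v$ minus their mean. Let $Dv$ be that mean minus $v_0$. When leaf $i$ is active,
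$$\Pi Lv=w\big((\Pi v)_i+Dv\big)\Pi\mathbf 1_i,\qquad DLv=w(1+\tfrac1n)\big((\Pi v)_i+Dv\big).$$
Thus $\mathbb E\Pi Lv=\lambda\Pi v$ with $\lambda=w/n$. The total variances satisfy
$$\begin{aligned}\operatorname{Var}(\Pi Lv)&=w^2(1-\tfrac1n)\big(\tfrac1n\|\Pi v\|^2+(Dv)^2\big)-\tfrac{w^2}{n^2}\|\Pi v\|^2\ge w^2(1-\tfrac1n)(Dv)^2,\\ \operatorname{Var}(DLv)&=\tfrac{w^2}n(1+\tfrac1n)^2\|\Pi v\|^2.\end{aligned}\tag{23}$$

The conditional mean of $(\Pi x,\Pi y)$ evolves by $I-K$, with $m=b$. The left eigenvector of $K$ for $\sigma$ is $(1,-c)$, where $c=\alpha/(\alpha+\lambda-\sigma)<1$. Define
$$\omega=\Pi(x-cy),\quad v=cy-(1-c)bx,\quad b'=b(c-(1-c)b),\quad\psi=\Pi(b'x+cy).$$
By (4), $\omega^+=(1-\sigma)\omega+\Pi Nv$, and the random part of $v^+$ is $-N(b'x+cy)$.

Put $\Omega_k=\mathbb E\|\omega(k)\|^2$ and $\Psi_k=\mathbb E\|\psi(k)\|^2$. Apply (23) at two successive times. Since $(1-\frac1n)(1+\frac1n)^2\ge1$,
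$$\Omega_{k+1}\ge(1-\sigma)^2\Omega_k,\qquad\Omega_{k+2}\ge(1-\sigma)^2\Omega_{k+1}+\frac{w^4}n\Psi_k.\tag{24}$$

By the Cayley–Hamilton theorem, $(b',c)(\sigma'I-K)=\gamma(1,-c)$ with $\gamma=b'\sigma'-b\lambda(b'+c)$. Hence
$$\mathbb E\{\psi^+\mid x,y\}-(1-\sigma')\psi=\gamma\omega.$$
As $0<\sigma'\le\alpha+2\lambda\le2$, this gives $\gamma^2\Omega_k\le2(\Psi_k+\Psi_{k+1})$. Together with (24),
$$\Omega_{k+3}\ge\Big[(1-\sigma)^6+(1-\sigma)^2\frac{w^4\gamma^2}{2n}\Big]\Omega_k.$$

The hypothesis implies $\lambda\le2^{-10}\alpha$. So $1-c\le2^{-10}$, $\gamma\ge0.99\,b\alpha$ and $(1-\sigma)^2\ge0.99$. The second term in the bracket is then at least $0.48\,b/(\alpha n^2)$, while (22) gives $\sigma<b/(16\alpha n^2)$. That term therefore exceeds $7\sigma$, and $\Omega_{k+3}\ge(1+\sigma)\Omega_k$. Since $\omega(0)=(1-c)\Pi x(0)\neq0$, the sequence $\Omega_k$ is unbounded.

Finally, $y^+=((1-\alpha)I-L)y-bLx$, and $\|(1-\alpha)I-L\|$ is a constant less than one. If $\|x(k)\|_E$ were bounded, then $\|y(k)\|_E$ and $\Omega_k$ would be bounded too. ∎

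Consequently, no stepsize pair works on all networks satisfying Assumption 2, and $\chi$ in (14) cannot be replaced by any $o(\chi)$ function.

### B. Periodic failures

**Proposition 2.** Take the path $1-0-2$ with nominal weights $w=1/8$ and costs $\varphi x_i^2/2$. For every $\alpha\in(0,1]$ and $\beta>0$, there is a periodic, jointly connected failure pattern for which (2) has an unbounded trajectory.

*Proof.* Let $L_i$ be the Laplacian of link $\{0,i\}$. Use the period
$$L_1,\ L_2,\ \underbrace{0,\dots,0}_{T},\ L_2,\ L_1,\ \underbrace{0,\dots,0}_{T}.$$
With $z=x-y\in\mathbf 1^\perp$, the iteration is
$$z^+=z+Ly,\qquad y^+=(1-\alpha)y-Ly-bL(z+y).$$
An idle block fixes $z$ and multiplies $y$ by $(1-\alpha)^T$. Starting from $y=0$, the steps $L_1,L_2$ send $z$ to $Cz$, where $C=I-bL_2L_1$. The steps $L_2,L_1$ send it to $C^Tz$.

As $T\to\infty$, the spectral radius of the period map thus tends to that of $C^TC$ on $\mathbf 1^\perp$. For $z=\mathbf 1_1-\mathbf 1_2$ we have $\langle z,Cz\rangle=\|z\|^2+bw^2$, so this limit exceeds one. ∎

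For $\alpha\le1/2$ and $\beta\varphi\le1/45$, drawing the same graphs independently with the same frequencies gives linear convergence by Corollary 1.

### C. Uncoordinated gradient stepsizes

Theorem 1 allows any ratio among the $\alpha_i$. Now replace $\beta$ in (2) by $\operatorname{diag}(\beta_i)$.

**Proposition 3.** Take the fixed six-cycle with weight $w'=1/64$ on $\{3,4\}$ and $\{6,1\}$, and weight $w=1/8$ on the other links. Let $\alpha\le1/2$, $f_i(x_i)=h_ix_i^2/2$, and
$$(h_i)=(\varepsilon,\varepsilon,1,\varepsilon,\varepsilon,1),\qquad(\beta_i)=t\,(1,\varepsilon,\varepsilon,1,\varepsilon,\varepsilon).$$
For each sufficiently small $\varepsilon>0$, the iteration is unstable for all sufficiently small $t>0$.

*Proof.* The subspace $\{v:v_{i+3}=-v_i\}$ is invariant. On it,
$$L=\begin{bmatrix}w+w'&-w&w'\\-w&2w&-w\\w'&-w&w+w'\end{bmatrix},\qquad S_{31}=-\alpha\,\frac{w^2-w'(\alpha+2w)}{\det(\alpha I+L)}<0.$$
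Let $B=\operatorname{diag}(1,\varepsilon,\varepsilon)$ and $H=\operatorname{diag}(\varepsilon,\varepsilon,1)$. As $\varepsilon\to0$, $\operatorname{tr}(SBLH)\to S_{31}L_{13}<0$. So for small $\varepsilon$, the matrix $SBLH$ has an eigenvalue $\tau$ with negative real part.

In the coordinates $(p,y)$, the iteration is
$$p^+=p-tSBLH(p+Ry),\qquad y^+=((1-\alpha)I-L)y-tBLH(p+Ry).$$
At $t=0$ the eigenvalue $1$ is semisimple and belongs only to the $p$-block. First-order perturbation gives an eigenvalue $1-t\tau+o(t)$, whose modulus exceeds one for small $t>0$. ∎

*Remark 2.* For small $\alpha,\varepsilon,t$, this example satisfies the hypotheses of [1, Theorem 5] as printed. In the last stepsize inequality there, the left side is negative once $12\varepsilon^2<1$, and the right side is positive. That inequality appears to be reversed. None of our proofs relies on a result of [1].

## VII. Conclusion

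Link failures that are i.i.d. in time can slow deviation tracking down, but cannot destabilize it within a fixed stepsize range. In that range, the worst-case rate is of order $\min\{\alpha,\beta\eta\lambda^2/(\alpha+\lambda)\}$ on every network. For general i.i.d. weights, $\beta\varphi$ of order $1/(1+\chi)$ suffices. We proved this order necessary for stars, but not for each individual network, and we did not optimize the constants. Whether network-independent stepsizes exist when the links follow independent two-state Markov chains remains open.

## Appendix A: Proof of Lemma 1

The claims about $P=M(A+M)^{-1}M$ follow from $A\preceq\alpha I$. With $X=A^{-1/2}MA^{-1/2}$,
$$R=A^{1/2}(I+X)^{-1}A^{-1/2},\qquad S=A^{1/2}X(I+X)^{-1}A^{-1/2},$$
so both have norm at most $\sqrt\varrho$. Moreover,
$$S^TM^\dagger S=(A+M)^{-1}M(A+M)^{-1}=A^{-1/2}X(I+X)^{-2}A^{-1/2}\preceq\tfrac14A^{-1}.$$
This proves (6), and it also gives $RMR^T\preceq A/4$.

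If $\bar v=0$, write $v=M^{1/2}z$ with $\|z\|=\|v\|_{M^\dagger}$. Then $\|Rv\|^2\le\|RMR^T\|\,\|z\|^2\le\frac\alpha4\|z\|^2$. Finally,
$$Rv=M^{1/2}\big[I-M^{1/2}(A+M)^{-1}M^{1/2}\big]z,$$
and the bracket lies between $0$ and $I$. This proves (7). ∎

## Appendix B: Proof of Lemma 2

The Stieltjes transform of $\nu$ is [16]
$$\int\frac{\nu(ds)}{s+z}=\frac{\sqrt{1+4/z}-1}2,\qquad z>0.$$
For $\ell>0$ and $z=\ell^2/(\alpha(\alpha+\ell))$, the right side equals $\alpha/\ell$. Hence $P_0=M^2(\alpha I+M)^{-1}$ satisfies
$$\int(\alpha sI+P_0)^{-1}\nu(ds)=M^\dagger\quad\text{on }\mathbf 1^\perp.$$
Since $P_0+\alpha P_0M^\dagger=M$, both claims hold with equality for $P_0$.

Now $P\succeq P_0$ implies $(\alpha sI+P)^{-1}\preceq(\alpha sI+P_0)^{-1}$, which gives the first claim. The second follows from the same inequality and $P(\alpha sI+P)^{-1}=I-\alpha s(\alpha sI+P)^{-1}$. ∎

## Appendix C: Proof of Lemma 3

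The function $F^*+\frac t2\|\cdot\|_P^2$ is $1$-strongly convex in the metric $b^{-1}I+tP$ and has minimum $0$ at the origin. Its conjugate is $F_t$. The duality between strong convexity and smoothness gives the first assertion and (9).

The maximizer defining $F_t(v)$ is $a$. With $z=v-tPa$, its optimality condition gives
$$a=\nabla F(z),\qquad F_t(v)=F(z)+\tfrac t2\|a\|_P^2.$$
Substituting $v=z+tPa$ in the definition of $J$ yields
$$J=\|a\|_P^2+t^{-1}\langle g-a,e-z\rangle.\tag{25}$$
Cocoercivity, $\langle g-a,e-z\rangle\ge\|g-a\|^2/b$, gives the first inequality in (10). Minimizing the middle expression of (10) over $a$ gives the second.

By strong convexity and smoothness,
$$F(e)\le F(\bar e)+\langle g,e-\bar e\rangle-\tfrac m2\|e-\bar e\|^2\le\tfrac b2\|\bar e\|^2+\tfrac1{2m}\|g-\bar g\|^2.$$
Since $\mu\|g-\bar g\|^2\le\|g\|_P^2$, the first inequality in (11) follows. Applying it at $z$, where $\bar z=\bar v$, gives
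$$m\mu\big(F(z)-\tfrac b2\|\bar v\|^2\big)\le\|a\|_P^2.$$
Finally, $P^2\succeq\mu P$ and strong convexity give
$$\begin{aligned}\frac{m\mu t}2\|a\|_P^2\le\frac m{2t}\|v-z\|^2&\le\frac mt\|e-z\|^2+\frac mt\|e-v\|^2\\&\le\frac1t\langle g-a,e-z\rangle+\frac mt\|e-v\|^2.\end{aligned}$$
Adding the last two displays and using (25) proves the second inequality in (11). ∎
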